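# A Betting Proof of Solomonoff's Bound on the Probability of "Undefined" Output

Claude

*Autonomous unpublished manuscript*

## Abstract

A monotone machine $M$ that reads random bits may fall silent forever. Let $P_i(u)$ be the probability that it prints no $i^{th}$ symbol, given the $i-1$ symbols already printed. Solomonoff proved that

$$\underset{\mu}{E}\sum_{i=1}^{n}P_i(u)\le k_\mu\ln 2 .$$

Here $\mu$ is any source that $M$ can simulate, and $\underset{\mu}{E}$ averages over sequences drawn from it.

$k_\mu$ is the length of the shortest program for that simulation, and $n$ is arbitrary.

We derive this bound, and his stronger logarithmic form of it, by letting a gambler bet everything on $M$ continuing to print. The proof uses only that fair bets do not increase an expected fortune and that $\ln y\le y-1$. It also shows that the normalization factor $\prod_{i\le n}(1-P_i(u))^{-1}$ has expected value at most $2^{k_\mu}$ under $\mu$.

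## Introduction:

Let $P(x)$ be the probability that the output of a monotone machine $M$, on random input, begins with $x$. When $M$ is universal, $P$ is the universal distribution. Some inputs produce $x$ and nothing more, so $P$ loses probability at each step. Solomonoff (Sol 08) bounded the accumulated loss. He normalized $P$, compared the result with the source by means of the Kullback–Leibler distance, and combined that comparison with the dominance theorem of Willis and Levin.

We will work with the random input itself and make no comparison of distributions. A gambler who keeps betting that $M$ will print again cannot expect to gain. Yet with probability $2^{-k_\mu}$ the input begins with the program for $\mu$, and then he wins every bet. His winnings in that case must therefore be limited, and this limit is the theorem.

## Section I

Let $\mu$ be a probability distribution on infinite sequences. As in the appendix of (Sol 08), a *program for* $\mu$ is a string $p$ such that $M$, given $p$ followed by random bits, prints a sequence with distribution $\mu$. We assume there is one, and fix a shortest such $p$. Its length is $k_\mu$.

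$P_i(u)$ is the conditional probability, on wholly random input and given the first $i-1$ output symbols, that there is no $i^{th}$ symbol. It is a function of those $i-1$ symbols. The normalization factor is

$$N_n=\prod_{i=1}^{n}\frac{1}{1-P_i(u)} .$$

It is finite on every string of length $n$ that $M$ prints with positive probability, and hence on every such string of positive $\mu$-probability.

Our claim is that, for every $n$,

$$\underset{\mu}{E}\sum_{i=1}^{n}P_i(u)\;\le\;\underset{\mu}{E}\,\ln N_n\;\le\;k_\mu\ln 2 . \tag{1}$$

The bound on the first term is the main theorem of (Sol 08). The bound on the second is the strongest result of that paper, its inequality (8).

To prove (1): Run $M$ on random input. A gambler starts with one dollar, and before each symbol he stakes his whole fortune on that symbol being printed. If the $i^{th}$ symbol appears, his fortune is multiplied by $1/(1-P_i(u))$. Otherwise it becomes zero and stays zero. His fortune $W$ after $n$ rounds is thus $N_n$ if $M$ prints at least $n$ symbols, and $0$ if it does not.

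Given the preceding output, the $i^{th}$ bet wins with probability $1-P_i(u)$, so it does not increase his expected fortune. Hence $E\,W\le1$.

With probability $2^{-k_\mu}$ the input begins with $p$. Given this event, the output has distribution $\mu$ and every bet wins. Since $W\ge0$ on all other inputs,

$$2^{-k_\mu}\,\underset{\mu}{E}\,N_n\;\le\;E\,W\;\le\;1 . \tag{2}$$

Finally, $\ln y\le y-1$, applied to each $y=1-P_i(u)$ and then to $y=2^{-k_\mu}N_n$, gives

$$\sum_{i=1}^{n}P_i(u)\;\le\;\ln N_n\;\le\;k_\mu\ln2+\left(2^{-k_\mu}N_n-1\right). \tag{3}$$

By (2), the last parenthesis has $\mu$-expectation at most zero. Averaging (3) over $\mu$ proves (1). ∎

## Section 2: Some Consequences, and Earlier Work

The proof does not use the size of the output alphabet or the universality of $M$. It makes no difference whether $M$ falls silent by halting or by computing forever. The gambler only describes the random variable $W$, so he need not be able to compute his odds or detect a loss.

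(2) says more than (1), since it bounds the mean of $N_n$ and not just that of its logarithm. As $n$ grows, $N_n$ increases to a limit $N_\infty$, and monotone convergence gives $\underset{\mu}{E}\,N_\infty\le2^{k_\mu}$. By Markov's inequality and the first half of (3), for every $t\ge0$,

$$\mu\Big(\sum_{i=1}^{\infty}P_i(u)\ge k_\mu\ln2+t\Big)\le e^{-t}. \tag{4}$$

Solovay showed that for the universal distribution the ratio $P(x)/(P(x0)+P(x1))$ can be very large (see LV 97, p. 301). Along a binary sequence these ratios are exactly the factors of $N_\infty$, and each is at least 1. So the $\mu$-probability of *ever* meeting a ratio of $c$ or more is at most $2^{k_\mu}/c$.

If some program of length $k$ makes $M$ copy the rest of its input, we may take $\mu$ to be uniform on binary sequences. Letting $n\to\infty$ in (1) recovers Solomonoff's bound for this case:

$$\sum_{x}2^{-|x|}\,P(u|x)\le k\ln2 , \tag{5}$$

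where $P(u|x)$ is the conditional probability that nothing follows $x$.

The original proof is already short, and ours shares its two underlying facts. The fairness of the bets is also the reason the normalized distribution sums to one. Conditioning on $p$ is also the usual reason that $P\ge2^{-k_\mu}\mu$ (Sol 78, Theorem 2). The saving comes from taking the expectation first and the logarithm last. The two facts then merge into the single line (2). There is no need for a normalized distribution, a likelihood ratio, Gibbs' inequality, or two estimates of expected logarithms to be combined. One could also reach (1) from the standard bound on summed one-step relative entropies (Hu 07, equation (5)). That route needs the chain rule as well as dominance and Gibbs' inequality.

The techniques are not new. Reasoning about probabilities through a gambler's nonnegative fortune goes back to Ville (Vi 39), and $W$ is a familiar martingale of survival analysis. The closest earlier argument we know is Lemma 4 of Hutter and Muchnik (HM 07), which builds on Vovk (Vo 87). They too bound an exponential moment first and take the logarithm afterwards. Their subject is the sum of Hellinger distances, and they normalize the geometric mean of $P$ and $\mu$. The computation in our appendix is theirs with $P$ alone in place of that mean. What we add is the observation that a single repeated bet gives Solomonoff's theorem, together with (2).

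## Appendix: Monotone Machines and General Semimeasures

A monotone machine reads its input and writes its output from left to right, and never erases a printed symbol. A universal one has a program, in the sense of Section I, for every computable $\mu$ (Sol 78, p. 424). This fact tells us which sources have finite $k_\mu$. It is not used in proving (1).

Some authors define the universal distribution as a mixture, without a machine. The proof covers that case too. Let $P$ be any nonnegative function on strings over a finite or countable alphabet, and suppose that for some $w>0$ and all $x$,

$$P(\text{empty string})\le1,\qquad \sum_aP(xa)\le P(x),\qquad P(x)\ge w\,\mu(x).$$

Consider only strings with $P(x)>0$, and put $1-P(u|x)=\sum_aP(xa)/P(x)$. Define $N(\text{empty string})=1$ and $N(xa)=N(x)/(1-P(u|x))$, so that $N(x)$ is the value of $N_n$ on a string $x$ of length $n$. The statement that a bet does not increase the expected fortune now reads

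$$\sum_aP(xa)N(xa)\le P(x)N(x).$$

This holds with equality by the definition of $N$, unless the sum is empty. Applying it $n$ times gives

$$w\,\underset{\mu}{E}\,N_n\;\le\;\sum_{|x|=n}P(x)N(x)\;\le\;1 .$$

This is (2) with $w$ in place of $2^{-k_\mu}$. The step (3) then gives (1) with $\ln(1/w)$ on the right.
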